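\documentclass[10pt,twocolumn]{article}

\usepackage[left=.6in, right=.6in, top=.9in, bottom=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}
\usepackage[small]{titlesec}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{A short proof of the $L^1$ limit theorem for the P--P process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\twocolumn[{
\maketitle
\begin{abstract}
Beare and Kaji proved that absolute continuity of the percentile--percentile (P--P) curve characterizes convergence in distribution of the P--P process in $L^1[0,1]$. We give a short proof in which sufficiency, necessity and bootstrap validity all come from one deterministic lemma. The lemma compares an almost everywhere limit with a limit of norms, in the manner of Scheff\'e, and identifies the discrepancy as an integral against the singular part of the curve.
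\bigskip
\end{abstract}
}]

\section{Main result and discussion}\label{sec:intro}

Consider independent and identically distributed (iid) pairs $(X_1,Y_1),(X_2,Y_2),\ldots$ whose margins have cumulative distribution functions (cdfs) $F$ and $G$. Neither cdf need be continuous, and the dependence within a pair is arbitrary. Write $F_n$ and $G_n$ for the empirical cdfs of $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$. The quantile function $H^{-1}(u)=\inf\{x:H(x)\geq u\}$ of a cdf $H$ is characterized by
\begin{equation}\label{eq:switch}
H^{-1}(u)\leq x\iff u\leq H(x),\qquad u\in(0,1).
\end{equation}
Put $Q=G^{-1}$ and $Q_n=G_n^{-1}$. The P--P curve and P--P plot are
\[
R=F\circ Q\quad\text{and}\quad R_n=F_n\circ Q_n,
\]
extended from $(0,1)$ to $[0,1]$ by one-sided limits. The P--P process is $\sqrt n(R_n-R)$. We give a new proof of the following result of \citet{BKa}.

\begin{theorem}\label{thm:iff}
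The P--P process has a limit in distribution in $L^1[0,1]$ precisely when $R$ is absolutely continuous.
\end{theorem}

To describe the limit, let $\bar R(u)=R(u-)$ for $u\in(0,1)$. Since $R$ is nondecreasing and bounded, $\bar R$ agrees with $R$ off a countable set, and there is a finite Borel measure $\mu$ on $(0,1)$ with
\begin{equation}\label{eq:mu}
\bar R(u)=R(0)+\int\ind(v<u)\,\mu(\dd v).
\end{equation}
Lebesgue's decomposition and differentiation theorems \citep[Chapter 3]{F99} state that
\begin{equation}\label{eq:leb}
\mu(\dd v)=r(v)\,\dd v+\sigma(\dd v),
\end{equation}
where $r\geq0$ is integrable, $\sigma$ is a singular measure, and $\bar R'=r$ almost everywhere (a.e.). As $R$ is continuous at both endpoints, it is absolutely continuous if and only if $\sigma=0$.

Choose a copula $C$ for the observations: a bivariate cdf with uniform margins such that $\mathbb P(X_i\leq x,Y_i\leq y)=C(F(x),G(y))$. One exists by Sklar's theorem. Let $\mathcal B_1$ and $\mathcal B_2$ be jointly Gaussian Brownian bridges with $\mathrm{Cov}(\mathcal B_1(u),\mathcal B_2(v))=C(u,v)-uv$, and set
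\[
\mathcal R=\mathcal B_1\circ R-r\mathcal B_2,\qquad\Delta=\int\abs{\mathcal B_2}\,\dd\sigma.
\]
Then $\mathcal R$ is a centered Gaussian element of $L^1[0,1]$, and it is the limit in Theorem \ref{thm:iff}. We write $\rightsquigarrow$ for convergence in distribution as defined in \citet{VW23}; in $L^1[0,1]$ this is the classical notion.

The idea of the proof is that the pointwise limit of the P--P process sees only the density $r$, whereas its norm sees all of $\mu$. Both are easy to compute. Comparing them shows that, for arbitrary $F$ and $G$ and every $f\in L^1[0,1]$,
\begin{equation}\label{eq:defect}
\norm{\sqrt n(R_n-R)-f}_1\rightsquigarrow\norm{\mathcal R-f}_1+\Delta.
\end{equation}
Thus $\Delta$ is the mass that escapes onto sets of vanishing length. For instance, if $X_i=1/2$ and $Y_i$ is uniform on $(0,1)$, then $\mathcal R=0$ and the process is a single spike whose area converges in distribution to $\Delta=\abs{\mathcal B_2(1/2)}$. Both halves of Theorem \ref{thm:iff} follow from the deterministic version of \eqref{eq:defect}, which is Lemma \ref{lem:main}.

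Limit theorems under the uniform norm, which place further conditions on $r$, were obtained by \citet{ACH87} and \citet{HT96}. The only earlier proof of Theorem \ref{thm:iff} known to us is that of \citet{BKa}, and it treats the two halves by different methods. For sufficiency they differentiate inversion and composition separately, handling composition by kernel estimates and an approximation of $r$ by continuous functions. For necessity they use uniform integrability, the Dvoretzky--Kiefer--Wolfowitz inequality, a lower bound from \citet{BKb}, and an $\epsilon$--$\delta$ verification of absolute continuity. We need none of these steps. We do keep their reduction to uniform samples, their use of Donsker's theorem with the delta-method, and their use of the positivity of $\mathbb E\abs{\mathcal B_2(u)}$.

The individual ingredients of Lemma \ref{lem:main} are old. Its first step is a pointwise form of the inversion lemma of \citet{V72}. Its second is a weighted form of the classical equality of the $L^1$ distances between two cdfs and between their quantile functions. That form appears, for continuous weight functions, in Lemmas 2.2 and 2.3 of \citet{BKb}, who also observe that the norm of the quantile process can converge when the process does not. Its third step is the argument behind the convergence theorems of \citet{R28} and \citet{S47}, as refined by \citet{BL83}. The differentiation of inversion and composition goes back to \citet{R76}, and the two are combined into one map, as here, in \citet[Lemma 7.3]{K19}. What we add is the observation that these three steps give the exact defect $\Delta$, and with it the whole theorem.

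Section \ref{sec:sufficiency} proves the lemma and deduces sufficiency. Section \ref{sec:necessity} deduces necessity, and Section \ref{sec:indep} covers two independent samples.

\section{Sufficiency of absolute continuity}\label{sec:sufficiency}

We prove sufficiency together with the validity of the bootstrap. Take weights $(W_{1,n},\ldots,W_{n,n})$, independent of the data, from the multinomial distribution with $n$ trials and $n$ equally likely cells. Let $F_n^\ast$ and $G_n^\ast$ put mass $W_{i,n}/n$ at $X_i$ and at $Y_i$ respectively, and let $R_n^\ast=F_n^\ast\circ(G_n^\ast)^{-1}$. The symbol $\mathbb E_W$ denotes averaging over the weights alone, and $\mathrm{BL}_1$ denotes the $1$-Lipschitz functions into $[-1,1]$ on the space at hand.

\begin{theorem}[Sufficiency]\label{thm:sufficiency}
Suppose that $R$ is absolutely continuous. Then $\sqrt n(R_n-R)\rightsquigarrow\mathcal R$ in $L^1[0,1]$. Moreover, in probability,
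\[
\sup_{h\in\mathrm{BL}_1}\big|\mathbb E_Wh(\sqrt n(R_n^\ast-R_n))-\mathbb Eh(\mathcal R)\big|\to0.
\]
\end{theorem}

Let $\mathbb D$ be the space of pairs of bounded functions on $[0,1]$, normed by the larger of the two uniform norms, and let $\mathbb D_0$ be the subspace of continuous pairs. Let $\mathbb F$ consist of the cdfs of probability measures on $(0,1)$, viewed as functions on $[0,1]$. It contains the identity $I$. Define $\psi:\mathbb F^2\to L^1[0,1]$ by
\[
\psi(A,H)=A\circ\bar R\circ H^{-1}.
\]
With $\theta=(I,I)$ we have $\psi(\theta)=R$ in $L^1[0,1]$. The next lemma does not assume absolute continuity.

\begin{lemma}\label{lem:main}
Let $t_n\to0$ be nonzero real numbers, and let $(\alpha_n,\beta_n)\to(\alpha,\beta)\in\mathbb D_0$ in $\mathbb D$. Suppose that $A_n=I+t_n\alpha_n$ and $H_n=I+t_n\beta_n$ belong to $\mathbb F$, and put
\[
z_n=t_n^{-1}\big(\psi(A_n,H_n)-R\big),\qquad z=\alpha\circ R-r\beta.
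\]
Then, for every $f\in L^1[0,1]$,
\[
\norm{z_n-f}_1\to\norm{z-f}_1+\int\abs\beta\,\dd\sigma.
\]
\end{lemma}

\begin{proof}
We have $z_n=a_n+d_n$ a.e., where
\[
a_n=\alpha_n\circ\bar R\circ H_n^{-1},\qquad d_n=t_n^{-1}(\bar R\circ H_n^{-1}-\bar R).
\]

\emph{Step 1: the pointwise limit.} Fix $u\in(0,1)$ and put $u_n=H_n^{-1}(u)$. Since $H_n(u_n-)\leq u\leq H_n(u_n)$, the ratio $(u-u_n)/t_n$ lies between $\beta_n(u_n-)$ and $\beta_n(u_n)$, and so within $\norm{\beta_n-\beta}_\infty$ of $\beta(u_n)$. It follows first that $u_n\to u$, and then that $(u_n-u)/t_n\to-\beta(u)$. For a.e.\ $u$ we have $\bar R(u)=R(u)$ and $\bar R'(u)=r(u)$. At such points $a_n(u)\to\alpha(R(u))$ and $d_n(u)\to-r(u)\beta(u)$. Hence
\begin{equation}\label{eq:ae}
d_n\to-r\beta\quad\text{and}\quad z_n\to z\quad\text{a.e.}
\end{equation}

\emph{Step 2: the norm.} By \eqref{eq:mu},
\[
t_nd_n(u)=\int\big[\ind(v<H_n^{-1}(u))-\ind(v<u)\big]\,\mu(\dd v).
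\]
For fixed $u$ the integrand does not change sign, so absolute values may be taken inside the integral. By \eqref{eq:switch} the first indicator equals $\ind(H_n(v)<u)$, and
\[
\int_0^1\abs{\ind(H_n(v)<u)-\ind(v<u)}\,\dd u=\abs{t_n\beta_n(v)}.
\]
Tonelli's theorem therefore gives $\norm{d_n}_1=\int\abs{\beta_n}\,\dd\mu$. By uniform convergence and \eqref{eq:leb},
\begin{equation}\label{eq:norm}
\norm{d_n}_1\to\norm{r\beta}_1+\int\abs\beta\,\dd\sigma.
\end{equation}

\emph{Step 3: comparison.} Almost everywhere,
\[
\big|\abs{z_n-f}-\abs{d_n}\big|\leq\abs{a_n-f}\leq\sup_k\norm{\alpha_k}_\infty+\abs f.
\]
So \eqref{eq:ae} and dominated convergence yield
\[
\norm{z_n-f}_1-\norm{d_n}_1\to\norm{z-f}_1-\norm{r\beta}_1.
\]
Adding \eqref{eq:norm} completes the proof.
\end{proof}

To apply the lemma we pass to uniform samples. The plot $R_n$, and likewise $R_n^\ast$ for given weights, is determined by the pattern of inequalities among the $2n$ sample values. The P--P process and the supremum in Theorem \ref{thm:sufficiency} are thus measurable functions of the sample with finitely many values, and we may replace the sample by any other having the same law. By \eqref{eq:switch} we may take
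\[
X_i=F^{-1}(U_i),\qquad Y_i=Q(V_i),
\]
where the $(U_i,V_i)\in(0,1)^2$ are iid with cdf $C$. After discarding a null event, $R(V_i)=\bar R(V_i)$ for all $i$.

Let $\theta_n=(\tilde F_n,\tilde G_n)$ be the empirical cdfs of the $U_i$ and the $V_i$, and let $\theta_n^\ast$ be their bootstrap counterparts. From \eqref{eq:switch} we get $F_n=\tilde F_n\circ F$ and $G_n=\tilde G_n\circ G$, and then $Q_n=Q\circ\tilde G_n^{-1}$. Hence $R_n=\tilde F_n\circ R\circ\tilde G_n^{-1}$. Here $R$ may be replaced by $\bar R$, because $\tilde G_n^{-1}$ takes its values among the $V_i$. The same reasoning applies with weights, so
\begin{equation}\label{eq:rep}
R_n=\psi(\theta_n),\qquad R_n^\ast=\psi(\theta_n^\ast).
\end{equation}

We use three general results from \citet{VW23}. In stating them, $\xi_n^\ast\rightsquigarrow_W\xi$ means that $\xi_n^\ast$ is asymptotically measurable and that $\sup_{h\in\mathrm{BL}_1}\abs{\mathbb E_Wh(\xi_n^\ast)-\mathbb Eh(\xi)}\to0$ in outer probability.

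\begin{enumerate}
\item[(a)] \emph{Donsker's theorem and its bootstrap version} (Example 2.5.4 and Theorem 3.7.1). With $\xi=(\mathcal B_1,\mathcal B_2)$, a Borel random element of $\mathbb D_0$, we have in $\mathbb D$
\[
\sqrt n(\theta_n-\theta)\rightsquigarrow\xi,\qquad\sqrt n(\theta_n^\ast-\theta_n)\rightsquigarrow_W\xi.
\]

\item[(b)] \emph{The delta-method} (Theorems 3.10.4 and 3.10.11). Suppose that there is a continuous linear map $\psi'$ on $\mathbb D_0$ with
\[
t_n^{-1}\big(\psi(\theta+t_nx_n)-\psi(\theta)\big)\to\psi'(x)
\]
whenever $t_n\to0$, $x_n\to x\in\mathbb D_0$ and $\theta+t_nx_n$ is in the domain of $\psi$. Then the two limits in (a) imply
\begin{align*}
\sqrt n(\psi(\theta_n)-\psi(\theta))&\rightsquigarrow\psi'(\xi),\\
\sqrt n(\psi(\theta_n^\ast)-\psi(\theta_n))&\rightsquigarrow_W\psi'(\xi).
\end{align*}

\item[(c)] \emph{The extended continuous mapping theorem} (Theorem 1.11.1). Let $g_n$ be real functions on sets $\mathbb D_n\subset\mathbb D$ such that, along any subsequence, $x_n\in\mathbb D_n$ and $x_n\to x\in\mathbb D_0$ imply $g_n(x_n)\to g(x)$. If $\xi_n$ takes values in $\mathbb D_n$ and $\xi_n\rightsquigarrow\xi$, with $\xi$ a Borel random element of $\mathbb D_0$, then $g_n(\xi_n)\rightsquigarrow g(\xi)$.
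\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:sufficiency}]
Since $\sigma=0$, Lemma \ref{lem:main} with $f=z$ gives $\norm{z_n-z}_1\to0$. This is the hypothesis of (b) with $\psi'(\alpha,\beta)=\alpha\circ R-r\beta$, a linear map of norm at most $1+\norm r_1$. As $\psi'(\xi)=\mathcal R$, both assertions follow from (a), (b) and \eqref{eq:rep}.
\end{proof}

\section{Necessity of absolute continuity}\label{sec:necessity}

The same lemma gives the converse, and rules out convergence along subsequences as well.

\begin{theorem}[Necessity]\label{thm:necessity}
If some subsequence of $\sqrt n(R_n-R)$ converges in distribution in $L^1[0,1]$, then $R$ is absolutely continuous.
\end{theorem}

\begin{proof}
Let $f_1,f_2,\ldots$ be dense in $L^1[0,1]$, and put
\[
D_k(f)=\min_{j\leq k}\norm{f-f_j}_1.
\]
Each $D_k$ is continuous, and $D_k(f)\to0$ as $k\to\infty$ for every $f$. Lemma \ref{lem:main}, applied to $f_1,\ldots,f_k$, gives $D_k(z_n)\to D_k(z)+\int\abs\beta\,\dd\sigma$. We may therefore apply (c) to
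\[
g_n(x)=D_k\big(\sqrt n(\psi(\theta+x/\sqrt n)-R)\big)
\]
on $\mathbb D_n=\sqrt n(\mathbb F^2-\theta)$. With (a) and \eqref{eq:rep} this yields
\begin{equation}\label{eq:Dk}
D_k(\sqrt n(R_n-R))\rightsquigarrow D_k(\mathcal R)+\Delta.
\end{equation}
If a subsequence of the P--P process converges in distribution to $\mathcal S$, then $D_k(\mathcal S)$ has the same law as $D_k(\mathcal R)+\Delta$ for every $k$. Letting $k\to\infty$ shows that $\Delta=0$ almost surely. Thus
\[
0=\mathbb E\Delta=\int\sqrt{2v(1-v)/\pi}\,\sigma(\dd v).
\]
The integrand is positive on $(0,1)$, so $\sigma=0$.
\end{proof}

Theorems \ref{thm:sufficiency} and \ref{thm:necessity} together prove Theorem \ref{thm:iff}. The derivation of \eqref{eq:Dk} placed no condition on $R$, and the choice $k=1$, $f_1=f$ gives \eqref{eq:defect}.

\section{Independent samples of unequal size}\label{sec:indep}

\citet{BKa} also allow $F_n$ to be computed from $m=m(n)$ observations independent of $Y_1,\ldots,Y_n$, where $m\to\infty$ and $n/(m+n)\to\rho\in[0,1)$. The two samples are then resampled with independent multinomial weights. Put $c=\sqrt{\rho/(1-\rho)}$, so that $\sqrt{n/m}\to c$, and take $\mathcal B_1$ and $\mathcal B_2$ independent. Theorems \ref{thm:iff}--\ref{thm:necessity} hold in this design with
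\[
\mathcal R=c\,\mathcal B_1\circ R-r\mathcal B_2.
\]

Indeed, \eqref{eq:rep} is unchanged once $\tilde F_n$ is computed from $U_1,\ldots,U_m$, independent of the $V_i$. Our proofs used only \eqref{eq:rep}, the limits in (a), and the fact that the second coordinate of $\xi$ is a Brownian bridge. It therefore suffices to check (a) with $\xi=(c\,\mathcal B_1,\mathcal B_2)$.

Both limits in (a) hold for each coordinate by the one-sample theorems. Independence gives the first limit jointly, and a pair of asymptotically tight and asymptotically measurable sequences is asymptotically measurable \citep[Section 1.4]{VW23}. Finally, given the data, the two bootstrap coordinates are independent, and a $\mathrm{BL}_1$ function of a pair is a $\mathrm{BL}_1$ function of each coordinate. Replacing the coordinates by their limits one at a time thus bounds the joint supremum over $\mathrm{BL}_1$ by the sum of the two marginal suprema, each of which tends to zero in outer probability.

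\begin{thebibliography}{99}
\small

\bibitem[Aly et~al.(1987)]{ACH87}
Aly, E.-E.~A.~A., Cs\"org\H{o}, M. and Horv\'ath, L. (1987). P--P plots, rank processes and Chernoff--Savage theorems. In \emph{New Perspectives in Theoretical and Applied Statistics}, 135--156. Wiley.

\bibitem[Beare and Kaji(2026a)]{BKa}
Beare, B.~K. and Kaji, T. (2026a). Convergence in distribution of the P--P process in $L^1[0,1]$. Accepted in \emph{Stat}. arXiv:2601.18390.

\bibitem[Beare and Kaji(2026b)]{BKb}
Beare, B.~K. and Kaji, T. (2026b). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. Accepted in \emph{Bernoulli}. arXiv:2502.01254.

\bibitem[Brezis and Lieb(1983)]{BL83}
Brezis, H. and Lieb, E. (1983). A relation between pointwise convergence of functions and convergence of functionals. \emph{Proc. Amer. Math. Soc.} 88, 486--490.

\bibitem[Folland(1999)]{F99}
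Folland, G.~B. (1999). \emph{Real Analysis}, 2nd ed. Wiley.

\bibitem[Hsieh and Turnbull(1996)]{HT96}
Hsieh, F. and Turnbull, B.~W. (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. \emph{Ann. Statist.} 24, 25--40.

\bibitem[Kaji(2019)]{K19}
Kaji, T. (2019). Asymptotic theory of $L$-statistics and integrable empirical processes. arXiv:1910.07572.

\bibitem[Reeds(1976)]{R76}
Reeds, J.~A. (1976). \emph{On the Definition of von Mises Functionals}. PhD thesis, Harvard University.

\bibitem[Riesz(1928)]{R28}
Riesz, F. (1928). Sur la convergence en moyenne. \emph{Acta Sci. Math. (Szeged)} 4, 58--64.

\bibitem[Scheff\'e(1947)]{S47}
Scheff\'e, H. (1947). A useful convergence theorem for probability distributions. \emph{Ann. Math. Statist.} 18, 434--438.

\bibitem[van der Vaart and Wellner(2023)]{VW23}
van der Vaart, A.~W. and Wellner, J.~A. (2023). \emph{Weak Convergence and Empirical Processes}, 2nd ed. Springer.

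\bibitem[Vervaat(1972)]{V72}
Vervaat, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. \emph{Z. Wahrsch. Verw. Gebiete} 23, 245--253.

\end{thebibliography}

\end{document}
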